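# P99 Scheduling of LLM Queries with Prefix Reuse Is NP-Hard Even When Every Query Can Be On Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latency targets for large language model (LLM) serving usually constrain a high percentile of the time-to-first-token (TTFT). Dexter et al. studied such targets in a model where the cache holds the most recent prompt. Their algorithm either reports that a bound $T$ cannot be met for all queries or meets it for all but a fraction $p$. Its running time guarantee assumes bounded $T$ and bounded prompt length, and they asked for a polynomial time approximation scheme. We prove that none exists when $T$ is part of the input, unless P = NP. For every $p<1/84$, it is NP-hard to distinguish streams in which all queries can be on time from streams in which more than a fraction $p$ must be late. This covers P99. It holds for (user)(doc) prompts of constant length over a large alphabet, or of polylogarithmic length over a binary one. Under the Exponential Time Hypothesis, time $2^{T^{1-\epsilon}}\mathrm{poly}(n)$ does not suffice for $n$ queries. The exponent is tight: if no prompt is a prefix of another, exact feasibility is decidable in $2^{O(T)}$ times polynomial time.

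## 1 Introduction

An LLM server can skip the computation for any part of a prompt whose keys and values are already cached. RadixAttention [19] does this automatically for shared prefixes, so the cost of a query depends on what ran before it. A scheduler gains throughput by grouping related queries, but grouping delays the others.

Dexter et al. [6] formalized this trade-off. They proved that deciding whether every query can have TTFT at most $T$ is NP-hard. They also proposed the $k$-LPM scheduler and evaluated it by its P99 TTFT. Their hardness proof does not cover that metric, since it shows only that some query must be late.

Their Appendix A suggests that percentiles may be easier. It gives an algorithm that either certifies infeasibility or makes a fraction $1-p$ of the queries on time. The running time is $n\cdot\exp(O(\frac1p\log\frac1p))$, provided that $T$ and the prompt lengths are bounded and no prompt is a prefix of another. They ask whether this can be improved to an approximation scheme with polynomial dependence on $1/p$.

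We show that the answer depends on whether $T$ is bounded. If it is, no query needs to be given up. If it is not, giving up one query in a hundred does not make the problem tractable.

### 1.1 Contributions

All results concern offline scheduling with the one-prompt cache of [6].

- Our main result is that the percentile problem is NP-hard for every fixed $p<1/84$ (Theorem 1). It holds for every fixed rational attention coefficient. Prompts have constant length over a growing alphabet, or length $O(\log^2 n)$ over a binary alphabet. With longer prompts, hardness persists when the scheduler may exceed $T$ by $T^{1-\epsilon}$.
- Under the Exponential Time Hypothesis (ETH), the same problem has no $2^{T^{1-\epsilon}}\mathrm{poly}(n)$ time algorithm, even for constant-length prompts (Corollary 1).
- Two algorithms, both using standard methods, show that these exponents cannot be raised. If no prompt is a prefix of another, exact feasibility takes $2^{O(T)}$ times polynomial time (Theorem 2). If the attention coefficient is zero and prompts are short relative to $T$, an extra $\epsilon T$ of latency makes every fixed percentile tractable (Theorem 3).

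### 1.2 Related work

The closest work is [6], whose reduction from 3-PARTITION yields no constant gap in the fraction of late queries. Later serving systems continue to balance reuse against waiting time; see [1] and its references.

Scheduling (user)(doc) prompts is a form of scheduling with family setup times. Divakaran and Saks [7] proved that maximum flow time in that setting is NP-hard and gave a constant-competitive algorithm. Guo et al. [11] gave a constant-competitive algorithm for a related problem on trees. Chang et al. [5] proved NP-hardness of maximum response time in broadcast scheduling, where one transmission can also answer several requests.

Counting on-time queries resembles routing with time windows. For equal-length windows on trees, Frederickson and Wittman [9] proved NP-hardness and gave a 3-approximation. Superconstant inapproximability is known with several windows per site on trees [10], and with one window per site on ultrametrics [20]. Those two statements allow windows tailored to each site and do not promise that every site can be served. Here every query has one window, all windows have the same length, and the stream is promised to be feasible. We know of no earlier constant gap for prefix scheduling under these conditions.

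Our reduction starts from Håstad's theorem on linear equations [12]. It passes through a variant of job interval selection, a problem that Spieksma [18] showed has no approximation scheme unless P = NP. The idea of encoding a variable by one large item that displaces many small ones comes from Chakrabarty and Goel [4]. The new ingredients are a six-task parity gadget and a simulation of two unrelated windows by five groups of queries with a common latency bound.

### 1.3 Notation

For strings $\mathbf x,\mathbf y$, we write $|\mathbf x|$ for length and $\mathrm{overlap}(\mathbf x,\mathbf y)$ for the length of the longest common prefix. There are $n$ queries, and $m$ is the largest prompt length. Time intervals are called disjoint if their interiors are disjoint.

## 2 Computational model and the percentile problem

**Definition 1 (Streams and schedules [6]).** A stream consists of nonempty prompts $\mathbf x_i$ with arrival times $t_i\ge0$, for $i\in[n]$. Fix an attention coefficient $c\ge0$. A schedule is an ordering $j_1,\dots,j_n$, with completion times

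$$R(j_k)=\max\{R(j_{k-1}),t_{j_k}\}+(1+c|\mathbf x_{j_k}|)\bigl(|\mathbf x_{j_k}|-\mathrm{overlap}(\mathbf x_{j_k},\mathbf x_{j_{k-1}})\bigr).$$

Here $R(j_0)=0$ and $\mathbf x_{j_0}$ is empty. The TTFT of query $i$ is $R(i)-t_i$. The stream is *$T$-feasible* if some schedule has all TTFTs at most $T$.

As in the text of [6], every query, including the first, waits for its arrival. To exhibit a schedule, it suffices to allot disjoint time intervals to the queries. Each interval must start no earlier than the arrival and be at least as long as the query's cost. The induced ordering then finishes each query by the end of its interval.

**Definition 2 (PERCENTILE($p$)).** Given a stream and $T$, either report correctly that the stream is not $T$-feasible, or return a schedule in which at most $pn$ queries have TTFT above $T$.

This is the problem solved in Appendix A of [6]. P99 corresponds to $p=1/100$.

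**Definition 3 (User–document stream).** Every prompt has the form (user)(doc). For some $\lambda\ge1$, distinct user strings begin with distinct identifiers of $\lambda$ tokens, and each doc is a string of $\lambda$ tokens unique to its query.

In such a stream no prompt is a prefix of another. We use $\lambda=1$ with an alphabet of size $n$, or $\lambda=\lceil\log_2 n\rceil$ with a binary alphabet. The prompt layout is that of the generative model in [6]. However, our users have differing lengths and query counts, and arrivals are adversarial.

## 3 Complexity of scheduling under percentile constraints

We reduce from systems of equations $x_1+x_2+x_3=b$ over $\mathbb F_2$.

**Lemma 1.** For every $\eta>0$ there are a constant $B$ and a polynomial time reduction with the following properties. It maps a 3SAT formula of size $s$ to a system of $N\le s^{1+o(1)}$ equations in which each variable occurs at most $B$ times.

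- If the formula is satisfiable, some assignment violates at most $\eta N$ equations.
- Otherwise, every assignment violates at least $(\frac12-\eta)N$ equations.

The gap is due to Håstad [12], and the almost linear size to Moshkovitz and Raz [17]. Appendix A gives the standard expander argument that bounds the occurrences.

The main obstacle is that a query can be served anywhere in a long window. Two queries of one user are more useful. If the first is due just after the second arrives, they can share a prefix computation only at about that moment. A chain of five queries can be served with three prefix computations only if one of two such moments is used. Under nearly full load, missed opportunities to share force queries to be late.

**Theorem 1.** Fix $p\in(0,1/84)$ and a rational $c\ge0$. Given a user–document stream and $T$, it is NP-hard to distinguish between these cases:

- **Yes:** the stream is $T$-feasible.
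- **No:** in every schedule, more than $pn$ queries have TTFT above $T+\sigma$.

This holds in each of the following settings.

(a) $\sigma=0$, the alphabet has size $n$, $T=O(n)$, and $m$ is bounded by a constant depending only on $p$ and $c$.

(b) $\sigma=0$, the alphabet is binary, and $m=O(\log^2 n)$.

(c) $\sigma=T^{1-\epsilon}$ for any fixed $\epsilon\in(0,1)$, the alphabet is binary, and $m=O(T/n)$.

**Corollary 1.** For $p$ and $c$ as above, PERCENTILE($p$) has no polynomial time algorithm unless P = NP. Under ETH, it has no $2^{T^{1-\epsilon}}\mathrm{poly}(n)$ time algorithm for any $\epsilon>0$. Both statements hold on the streams of Theorem 1(a).

### 3.1 From equations to tasks

A *task* $j$ has an integer weight $w_j$, a length $\ell_j$, and one or two windows. A *placement* selects some tasks and assigns them disjoint intervals, each inside a window of its task. We use two versions:

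- In a *padded* placement, task $j$ receives an interval of length $\ell_j+w_j$.
- In a *loose* placement, it receives an interval of length $\ell_j$, and every window is extended by $1$ on the right.

Fix a system from Lemma 1 and an integer $K\ge32B+60$. Put $U=K+16$. Divide $[0,3NU]$ into one zone of length $3U$ per equation. Divide $[3NU,12NU]$ into one zone per variable, of length $3gU$ if the variable occurs $g$ times. Coordinates within a zone are measured from its left end.

*Variable tasks.* In a variable's zone, call $[0,gU]$ *side 0* and $[2gU,3gU]$ *side 1*. Create two tasks, each of weight $g$ and length $gK$. The *divider* has window $[gU,2gU]$, and the *plug* has window $[0,3gU]$.

*Wires.* For each equation $e:x_1+x_2+x_3=b$, each $i\in\{1,2,3\}$ and each $a\in\{0,1\}$, create a task $(e,i,a)$ of weight $1$, called a *wire*. Its parameters come from column $(i,a)$ below if $i\le2$, and from column $(3,a\oplus b)$ if $i=3$.

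| | (1,0) | (1,1) | (2,0) | (2,1) | (3,0) | (3,1) |
|---|---|---|---|---|---|---|
| $\alpha$ | 0 | 25 | 25 | 10 | 25 | 0 |
| $\beta$ | 5 | 0 | 5 | 0 | 0 | 15 |
| $\gamma$ | 25 | 10 | 0 | 25 | 25 | 0 |

The wire has length $K+\beta$. Its first window is side $a$ of $x_i$. Its second window is $[\alpha,\,3K+23-\gamma]$ in the zone of $e$.

There are $6N$ wires, and the variable tasks have total weight $6N$. Every task satisfies

$$w_jK\le\ell_j,\qquad \ell_j+w_j\le w_jU. \tag{1}$$

Each window of task $j$ has length at least $\ell_j$. Even after extension, second windows lie in $[0,3NU]$, so they are disjoint from all first windows.

**Lemma 2.**

(i) If some assignment violates at most $\nu$ equations, there is a padded placement that omits at most $\nu$ wires and no other task.

(ii) If every assignment violates at least $\nu$ equations, every loose placement omits tasks of total weight at least $\nu$.

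**Proof.** *The equation zone.* Take one column $(i,v_i)$ for each $i$, with parameters $\alpha_i,\beta_i,\gamma_i$. Define

$$\Phi(v)=\beta_1+\beta_2+\beta_3+\min_{f\ne l}(\alpha_f+\gamma_l).$$

Its values, each with a minimizing pair, are as follows.

| $v$ | 000 | 011 | 101 | 110 | 001 | 010 | 100 | 111 |
|---|---|---|---|---|---|---|---|---|
| $(f,l)$ | (1,2) | (1,3) | (3,2) | (2,1) | (1,2) | (1,2) | (1,2) | (3,1) |
| $\Phi(v)$ | 10 | 20 | 20 | 20 | 25 | 30 | 30 | 25 |

Suppose the three wires are loosely placed in their second windows, with $f$ first and $l$ last. Then $\alpha_f+3K+\sum_i\beta_i\le3K+24-\gamma_l$. Hence $\Phi(v)\le24$, and $v$ has even parity.

Conversely, let $v$ have even parity. Starting at $\alpha_f$, place the padded wires consecutively, with the listed $f$ first and $l$ last. They end at

$$\alpha_f+3K+\textstyle\sum_i\beta_i+3\le3K+23-\gamma_l.$$

The other window constraints hold because each wire has length at least $K\ge25$.

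Thus the wires $(e,1,a_1),(e,2,a_2),(e,3,a_3)$ fit with padding if $(a_1,a_2,a_3)$ satisfies $e$. Otherwise they do not fit even loosely. Any two of them fit with padding from time $25$, since $25+2U\le3K-2$.

*Part (i).* For a variable with value $a$, put the divider in its window and the plug in side $a$. Side $1-a$ is the first window of exactly $g$ wires, and they fit there by (1). Send all remaining wires to their equation zones, omitting one for each violated equation.

*Part (ii).* Fix a loose placement. Call a variable *intact* if its divider and plug are both placed.

If the plug precedes the divider, it lies in $[0,\,2gU+1-gK]$. This interval contains the extended side 0 and has length $gK+32g+1<gK+K$. So no wire uses side 0. If the plug follows the divider, it lies in $[gU+gK,\,3gU+1]$. This interval has the same length and contains the extended side 1. So no wire uses side 1.

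Give the variable value 0 in the first case and 1 in the second. Set the other variables arbitrarily.

Consider a violated equation $e$ whose variables are all intact, with values $a_i$. None of the wires $(e,i,a_i)$ uses its first window, and they cannot all use their second windows. So one of them is omitted. A variable that is not intact lies in at most $g$ equations and has an omitted task of weight $g$. The omitted weight is therefore at least the number of violated equations. ∎

### 3.2 From task lengths to prompt lengths

Suppose a user's prompts have length $L$. One of its queries costs at most $(1+cL)\lambda$ if it follows a query of the same user. Otherwise its cost is between $(1+cL)(L-\lambda)$ and $(1+cL)L$. The next lemma matches these costs to the tasks after time is scaled by $\Delta$.

**Lemma 3.** There is a constant $C=C(c,B,K)$ with the following property. For every integer $\Delta\ge C\lambda^2$ and every task of length $\ell$ and weight $w$, some integer $L\in[2\lambda,\ \ell\Delta+\lambda]$ satisfies

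$$(1+cL)(L-\lambda)\ge\ell\Delta,\qquad (1+cL)\bigl(L+(2w-1)\lambda\bigr)\le(\ell+w)\Delta. \tag{2}$$

**Proof.** Take the least integer $L>\lambda$ satisfying the first inequality. Then $L\le\ell\Delta+\lambda$ and $(1+c(L-1))(L-1-\lambda)<\ell\Delta$. The latter implies

$$(1+cL)(L-\lambda)\le\ell\Delta+2(1+cL),\qquad cL\le\sqrt{c\ell\Delta}+c(\lambda+1).$$

Since $\ell\le BU$, a large enough $C$ gives $4\lambda(1+cL)\le\Delta$. The left side of the second inequality in (2) is then at most

$$\ell\Delta+(2+2w\lambda)(1+cL)\le(\ell+w)\Delta.$$

Finally, $L-\lambda\ge\Delta/(1+cL)\ge4\lambda$. ∎

### 3.3 Proof of Theorem 1

*Parameters.* Choose $\eta>0$ with $\frac12-3\eta>42p$, and apply Lemma 1. Then choose integer constants $M$ and $K\ge32B+60$ so large that

$$24+\tfrac12-\eta-(24+2\eta)\Bigl(1+\frac{22}{M}\Bigr)\Bigl(1+\frac{16}{K}\Bigr)>42p. \tag{3}$$

Build the tasks of Section 3.1, and let $\Delta\ge C\lambda^2$ be an integer. Until the last step of the proof, **time is measured in units of $\Delta$**. Set

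$$\nu=\lfloor\eta N\rfloor,\qquad D=(24N+2\nu)U,\qquad T=5D.$$

All task windows lie in $[0,12NU]\subseteq[0,D/2]$.

*Query construction.* The stream has $M$ copies, indexed by $q=0,\dots,M-1$. In copy $q$, local time $t$ means actual time $t+(q+5)D$. In each copy, every task gets a new user, with the prompt length from Lemma 3.

Consider a task of length $\ell$ and weight $w$. Let its first window be $[r,d]$ and, for a wire, let its second be $[r',d']$. The user's queries arrive in groups of $w$. A variable task has groups $G_1,G_2$, and a wire has all five groups below.

| Group | Local arrival time | Local deadline |
|---|---|---|
| $G_1$ | $d-5D$ | $d$ |
| $G_2$ | $r+\ell$ | $5D+r+\ell$ |
| $G_3$ | $4D$ | $9D$ |
| $G_4$ | $7D+d'$ | $12D+d'$ |
| $G_5$ | $12D+r'+\ell$ | $17D+r'+\ell$ |

Each deadline is the arrival time plus $T$, and all actual arrival times are nonnegative. The number of queries is

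$$n=M(5\cdot6N+2\cdot6N)=42MN.$$

*Satisfiable formulas.* Take the padded placement from Lemma 2(i). We serve each user in *batches* of one or two groups, with the lower-numbered group first. Allot the first query of a batch its cost without reuse, and each later query the upper bound for following its own user. By (2), the first allotment is at least $\ell$ and the batch takes at most $\ell+w$.

Let *period $h$* be the local interval $[hD,(h+1)D]$. Use the following batches.

- For a variable task, serve $G_1G_2$ in its placed interval.
- For a wire in its first window, serve $G_1G_2$ in its placed interval, $G_3G_4$ in period 8, and $G_5$ in period 13.
- For a wire in its second window, serve $G_1$ in period $-1$, $G_2G_3$ in period 4, and $G_4G_5$ in its placed interval shifted by $12D$.
- For an omitted wire, serve $G_1$, $G_2G_3$, $G_4$ and $G_5$ in periods $-1$, 4, 8 and 13, respectively.

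A batch $G_1G_2$ starts no earlier than $r$, when $G_1$ has already arrived. Its first allotment ends no earlier than $r+\ell$, the arrival time of $G_2$. The batch ends by $d$, so both groups are on time. The same argument applies to $G_4G_5$.

For every other batch, the stated period lies between the arrival and the deadline of each of its groups. One copy has at most $12N+2\nu$ such batches, each of length at most $U$. Assign them distinct length-$U$ pieces of $[12NU,D]$, and run each at that offset within its period.

The batches of one copy are now disjoint modulo $D$, and each lies within one period. Use the same local timetable in all copies. Since copies differ by multiples of $D$, all batches are disjoint. The stream is $T$-feasible.

*Unsatisfiable formulas.* Fix any schedule, and call a query *timely* if its TTFT is at most $T+1$.

A *visit* is a maximal block of consecutive queries of one user that contains a timely query. Its *span* runs from the start of its first query, timely or not, to the completion of its last timely query. Spans are disjoint and lie in the actual time interval $[0,(M+22)D]$. By (2) and (1), the first query of a visit takes time at least $\ell\ge wK$.

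A visit *hits* a group if it contains a timely query of that group. A user is *anchored* if one of its visits hits both $G_1$ and $G_2$, or both $G_4$ and $G_5$.

**Claim 1.** In each copy, the unanchored users have total weight at least $(\frac12-\eta)N$.

Suppose a visit with local span $[y,z]$ hits $G_1$ and $G_2$. Its first query finishes no later than a timely query of $G_1$, so $y+\ell\le d+1$. Also $z\ge y+\ell$, and $z\ge r+\ell$ because $G_2$ arrives at $r+\ell$. Therefore

$$[\max(y,r),\ \max(y,r)+\ell]\subseteq[y,z]\cap[r,d+1].$$

A visit hitting $G_4$ and $G_5$ gives such an interval for the second window, after subtracting $12D$.

Choose one of these intervals for each anchored user. Two intervals of the same kind are disjoint because spans are. Two of different kinds are disjoint because extended first and second windows are. So the anchored tasks have a loose placement, and Lemma 2(ii) proves the claim.

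Define the *charge* of a user as

$$\chi=(\text{number of its untimely queries})+\frac{\text{total length of its spans}}{K}.$$

**Claim 2.** A variable user has $\chi\ge w$, and $\chi\ge2w$ if unanchored. A wire user has $\chi\ge3$, and $\chi\ge4$ if unanchored.

Each visit contributes at least $w$ to $\chi$. So does each group that no visit hits. This proves the claim for variable users.

For a wire, if $i'\ge i+2$, then $G_{i'}$ arrives at least $3D/2$ after the deadline of $G_i$. A visit hitting both has a span of length at least $3D/2-1\ge4K$, which gives $\chi\ge4$.

Otherwise, the visits and the unhit groups cover $\{1,\dots,5\}$ by singletons and consecutive pairs. This requires at least three sets. For an unanchored user, the pairs $\{1,2\}$ and $\{4,5\}$ are unavailable. Then 1 and 5 need their own sets, and $\{2,3,4\}$ needs two more. This proves the claim.

By the two claims, the total charge in each copy is at least

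$$6N+3\cdot6N+(\tfrac12-\eta)N.$$

Over the whole stream, spans contribute at most $(M+22)D/K$. The number of untimely queries is therefore at least

$$MN\bigl(24+\tfrac12-\eta\bigr)-\frac{(M+22)D}{K}>42pMN=pn,$$

where we used $D\le(24+2\eta)N(K+16)$ and (3).

*Choice of scale.* In the original time units, $T=5D\Delta=\Theta(N\Delta)$ and $m=O(\Delta)$. The No case holds for every $\sigma\le\Delta$.

- For (a), take $\lambda=1$ and $\Delta=\lceil C\rceil$.
- For (b), take $\lambda=\lceil\log_2n\rceil$ and $\Delta=\lceil C\lambda^2\rceil$.
- For (c), take the same $\lambda$ and $\Delta=N^k$, for a fixed integer $k>(k+1)(1-\epsilon)$. For large $N$, we have $\Delta\ge C\lambda^2$ and $\Delta\ge T^{1-\epsilon}$.

Each construction takes polynomial time, with all prompts written out explicitly. ∎

**Proof of Corollary 1.** On a Yes stream, an algorithm for PERCENTILE($p$) must return a schedule with at most $pn$ late queries. On a No stream it cannot. Evaluating its output therefore decides the formula.

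In setting (a), $n$ and $T$ are at most $s^{1+o(1)}$. A running time of $2^{T^{1-\epsilon}}\mathrm{poly}(n)$ would thus solve 3SAT in time $2^{o(s)}$. By the sparsification lemma [15], this contradicts ETH. ∎

## 4 Scheduling algorithms

The hard streams have many queries waiting at once. When $T$ is small and every query has positive cost, a feasible stream cannot behave this way. A feasible schedule must then stay close to arrival order, and a dynamic program of the kind introduced by Balas [2] applies; see also [3]. Proofs for this section are in Appendix B.

**Theorem 2.** Let $c\ge0$ and $T\ge1$, and suppose no prompt equals or is a prefix of another. After sorting by arrival time, one can find a schedule with all TTFTs at most $T$, or determine that none exists, in $O(4^TT^3n+Tmn)$ arithmetic operations.

For bounded $T$ and $m$, this removes the dependence on $p$ from the algorithm of [6]. By Corollary 1, the exponential dependence on $T$ is essentially necessary under ETH, even if 1% of the queries may be late.

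The next result shows that the allowance $T^{1-\epsilon}$ in Theorem 1(c) cannot be replaced by $\epsilon T$ when $c=0$, unless P = NP. It combines shifting [13], which [6] also uses in a different form, with dynamic programming on the prefix tree. Farbstein and Levin [8] give a comparable bicriteria guarantee for deadline routing on trees.

**Theorem 3.** Let $c=0$ and fix $p,\epsilon\in(0,1)$. There are $\delta>0$ and a polynomial time algorithm for streams with $m\le\delta T$ that either reports correctly that the stream is not $T$-feasible, or returns a schedule in which at most $pn$ queries have TTFT above $(1+\epsilon)T$.

## 5 Future work

We do not claim that $1/84$ is optimal. Our results leave open whether P95 or P90 can be met in polynomial time on feasible streams.

The reduction uses nearly full load, carefully timed arrivals, and a cache holding one prompt. A larger cache could retain a prefix between visits, so Claim 1 would need a different argument. It would also be useful to know whether hardness survives equal user lengths and regular arrivals, as in the shuffled queue of [6] with an adversarial permutation.

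## A Proof of Lemma 1

By [12, 17], a formula of size $s$ reduces in polynomial time to $s^{1+o(1)}$ equations, each on three distinct variables. The largest satisfiable fraction is at least $1-\eta/2$ if the formula is satisfiable, and at most $1/2+\eta/2$ otherwise. We bound occurrences with expanders, in the manner of [16, 17].

For each variable, construct a $\rho$-regular multigraph on its occurrences whose random walk matrix has norm at most $\eta/3$ on mean-zero vectors. Such graphs are constructible in polynomial time for every size, with $\rho$ depending only on $\eta$ (take powers of constant-degree expanders; see [14]).

Make each occurrence a new variable. Replace each equation by the $\rho^3$ equations obtained by moving each of its three occurrences to a neighbor. Every new variable occurs $\rho^3$ times. Copying an old assignment preserves its satisfied fraction.

Conversely, write a new assignment as a $\pm1$-valued function $f$. Let $Af(e,i)$ be its average over the neighbors of occurrence $(e,i)$. Let $\mu(e,i)$ be its average over all occurrences of the same old variable. The spectral bound and Cauchy–Schwarz give $\mathbb E_{e,i}|Af(e,i)-\mu(e,i)|\le\eta/3$. If $b_e$ is the right side of equation $e$, the new satisfied fraction is

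$$\frac12+\frac12\mathbb E_e\Bigl[(-1)^{b_e}\prod_iAf(e,i)\Bigr]\le\frac12+\frac12\mathbb E_e\Bigl[(-1)^{b_e}\prod_i\mu(e,i)\Bigr]+\frac\eta2.$$

The first two terms on the right are the expected satisfied fraction when the old variables are sampled independently with means $\mu$. For an unsatisfiable formula, the total is at most $1/2+\eta$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Index the queries by arrival time and put $W=2\lceil T\rceil$. Every query costs at least 1. If a closed interval of length $T$ contains more than $W$ arrivals, report infeasibility, since those queries would all have to run within an interval of length $2T$.

Otherwise, consider a feasible schedule. If $j$ precedes $i$, then $t_j\le R(j)\le R(i)\le t_i+T$, and hence $j<i+W$.

Let $S$ be a nonempty initial segment of the schedule, with last query $j$. Let $i$ be the least index outside $S$, taking $i=n+1$ if there is none. Then $S$ consists of $\{1,\dots,i-1\}$ and a subset of $\{i+1,\dots,i+W-1\}$. Also $i-W\le j<i+W$; the lower bound holds because query $i-1$, if it exists, is processed no later than $j$. The next query, if any, lies in $\{i,\dots,i+W-1\}$.

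There are $O(nW2^W)$ pairs $(S,j)$ of this form, each with at most $W$ successors. Start from the empty schedule and process these states by increasing $|S|$. For each state, store the earliest completion time reached through such states with every query on time.

Future costs depend only on the state, and finishing earlier cannot delay a later query. So a state with $S=[n]$ is reached exactly when the stream is feasible. Back pointers recover a schedule.

Only $O(nW)$ overlaps are needed, and each takes $O(m)$ operations to compute. Each transition then takes $O(W)$ operations, which gives the stated bound. ∎

### B.2 Proof of Theorem 3

Put $k=\lceil1/p\rceil$, $h=\lceil4/\epsilon\rceil$, $\tau=T/h$ and $\delta=\epsilon/(4kh)$.

Divide time into half-open frames of length $2T$. Some residue class of frames modulo $k$ contains at most $pn$ arrivals. Postpone those queries to the end. The others form blocks of at most $k-1$ frames, with successive blocks separated by a frame. Ignore empty blocks.

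For a block with arrival range $[y,z)$, divide $[y,z+T)$ into at most $2kh$ half-open slots of length $\tau$. We seek to assign each query $i$ to a slot meeting $[t_i,t_i+T]$. The *load* of a slot is the number of distinct nonempty prefixes of its prompts. We require every load to be at most $\tau+m$.

If the stream is $T$-feasible, assigning queries by completion time works. Indeed, the queries completing in one slot are consecutive in the schedule. The first contributes at most $m$ prefixes. Each later one contributes at most its cost, and these costs sum to at most $\tau$. Removing queries cannot increase a load.

We can search for an assignment by dynamic programming on the prefix tree. For each subtree, record all attainable pairs consisting of the set of slots used and the vector of loads within the subtree. Merge children and queries one at a time. The edge above the subtree adds 1 to the load of each slot used. There are constantly many slots and all loads are integers at most $nm$, so this takes polynomial time. If some block has no assignment, report infeasibility.

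Otherwise, process the queries of slot $j=1,2,\dots$ in lexicographic order during

$$[\,y+j\tau+(j-1)m,\ \ y+(j+1)\tau+jm\,].$$

They have all arrived by the start of this interval, and their total cost is at most the load. Each of them satisfies $y+(j-1)\tau\le t_i+T$, so its TTFT is at most

$$T+2\tau+2khm\le(1+\epsilon)T.$$

The block finishes by $z+2T$, and the next block starts no earlier. Thus only postponed queries can exceed $(1+\epsilon)T$. ∎
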